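\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hcal}{\mathcal H}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Prb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\signs}{\{\pm1\}}
\newcommand{\DSdim}{\operatorname{DSdim}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Regularization of Logarithmic Order Characterizes\\
Multiclass PAC Learnability, and Bounded Order Does Not}
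\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local regularizers miss some learnable multiclass classes, whereas regularizers with arbitrary access to the training inputs learn all of them. We determine how much access is needed. A regularizer has order $k$ if it is a sum of terms, each involving the hypothesis, the test point, and at most $k$ training inputs. Order zero contains local regularization, and small orders contain the usual graph and contrastive penalties. We construct a countable class of Daniely--Shalev-Shwartz dimension one on which every regularizer of order $k\ge1$ induces a learner with worst-case expected error at least $4^{-k}/2$, at every sample size. Conversely, order
\[
O\!\left(d\log\frac1\varepsilon\right)
\]
achieves expected error $\varepsilon$ on every class of dimension $d$, with nearly optimal sample complexity. This order is optimal in each of $d$ and $\varepsilon$ when the other is fixed. The lower bound uses the regularity lemma to turn arbitrary real-valued scores into low-degree polynomials, which cannot have the sign of a parity.
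\end{abstract}

\section{Introduction}

Multiclass learnability is characterized by the Daniely--Shalev-Shwartz (DS) dimension \cite{brukhim2022,daniely2014}, and the optimal sample complexity is now known \cite{pabbaraju2026}. It is less clear what form a general learner must take. Asilis et al.\ \cite{asilis-regularization} asked for the least extension of structural risk minimization that learns every learnable class. They showed that it suffices to let the regularizer depend on the test point and on the whole unlabeled training sample. Their regularizer is extracted from the one-inclusion graph of that sample.

Dependence on the training inputs cannot be dropped. The question was posed in \cite{asilis-open} and settled in the transductive model by Jafar, Asilis, and Dughmi \cite{jafar2025}. Hou \cite{hou2026} settled it in the PAC model with a class built from tournaments. Asilis et al.\ \cite{asilis2026} did so independently, and also excluded a weighted variant.

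These results leave room for a simple positive answer. Hou's class is learned by the score $\ind\{h(x)\neq h(x_1)\}$, which reads a single training input (Remark~\ref{rem:examples}). Many unsupervised penalties in practical use are sums of such terms over points, pairs, or short tuples. Say that a regularizer has \emph{order} $k$ if it is a sum of terms that each read at most $k$ training inputs. The terms may be arbitrary real functions, designed for the class and the sample size, and together they may read the entire sample. Order zero contains local regularization, and order $n$ at sample size $n$ is unrestricted. We show that no constant order suffices, even one chosen for the class, and that the right order is logarithmic. As in \cite{hou2026}, scores are minimized over the hypotheses consistent with the sample.

\begin{theorem}[Main theorem]\label{thm:main}
Let $d\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
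\item Let $\Hcal$ be a class on countable instance and label spaces with $\DSdim(\Hcal)\le d$, and let $\varepsilon,\delta\in(0,1)$. There is a regularizer of order
\[
k=O\!\left(d\log\frac{2}{\varepsilon\delta}\right)
\]
such that every learner $A$ induced by it satisfies $\Prb_{S\sim D^n}[L_D(A(S))>\varepsilon]\le\delta$ for all realizable $D$ and all $n\ge k\lceil1/\varepsilon\rceil$.

\item There is a countable class $\Hcal_d$ with $\DSdim(\Hcal_d)\le d$ on which every regularizer $\psi$ induces a deterministic learner $A_\psi$ with the following property. If $n\ge d$ and $\psi$ has order $k$ at sample size $n$, then some realizable $D$ satisfies
\[
\E_{S\sim D^n}L_D(A_\psi(S))\ge
\begin{cases}
1/4, & k<d,\\
4^{-k}/2, & k\ge d.
\end{cases}
\]
\end{enumerate}
In particular, every class as in \textup{(i)} is learned by one regularizer of order $O(d\log n)$ with expected error $O(d\log n/n)$, while no regularizer of bounded order learns $\Hcal_1$.
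\end{theorem}

Thus the worst-case order needed for expected error $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ for fixed $d$, and $\Theta(d)$ for fixed $\varepsilon<1/4$. Additional data cannot replace order. On $\Hcal_1$, any polynomial learning rate requires order $\Omega(\log n)$.

The closest quantitative result concerns sample compression. Learnable multiclass classes need not have bounded compression schemes \cite{pabbaraju2024}, and the optimal size is $\Theta(d\log n)$ \cite{pabbaraju2026}. That lower bound does not apply here. A compression scheme reconstructs one predictor from one short subsample. A regularizer combines all short subsamples, with weights that change with the test point, and it also uses the version space.

For the upper bound, we give a deterministic form of boosting by filtering \cite{freund1995} whose run is the top-ranked short tuple of the sample. For the lower bound, we build a class in which a correct prediction requires the target to beat a specific competitor, and the two play symmetric roles. The scores must tell from the inputs which of them is the target. We then encode the inputs so that a term of the score can exploit only prescribed relations among the points it reads. In the hard distribution, the answer is the parity of $k$ hidden bits, and the relations among any $k$ points miss one of them.

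\section{Preliminaries}

Throughout, $\Xcal$ and $\Ycal$ are countable, $\Hcal\subseteq\Ycal^{\Xcal}$, and $\log$ is the natural logarithm. The risk of a predictor $f$ under a distribution $D$ on $\Xcal\times\Ycal$ is $L_D(f)=\Prb_{(x,y)\sim D}[f(x)\ne y]$. We call $D$ realizable when a member of $\Hcal$, the target, has risk zero. The version space $V_{\Hcal}(S)$ of $S=((x_1,y_1),\ldots,(x_n,y_n))$ consists of the hypotheses that agree with all of $S$. A learner $A$ is a PAC learner if, for all $\varepsilon,\delta>0$, the bound $\Prb_{S\sim D^n}[L_D(A(S))>\varepsilon]\le\delta$ holds for all large $n$, uniformly over realizable $D$. For a tuple $x$ and an index set $I$, we write $x_I=(x_i)_{i\in I}$.

A pseudo-cube of dimension $m$ is a finite nonempty subset of $\Ycal^m$ in which each vector has, in each coordinate, a neighbor differing from it there and nowhere else. The DS dimension is the largest $m$ such that the restriction of $\Hcal$ to some $m$ instances contains a pseudo-cube. We use one result about it.

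\begin{theorem}[Pabbaraju \cite{pabbaraju2026}]\label{thm:pabbaraju}
A class of DS dimension at most $d$ has a deterministic learner that, for every realizable distribution, has risk at most $\varepsilon$ with probability at least $1-\delta$ given $O((d+\log(2/\delta))/\varepsilon)$ examples.
\end{theorem}

\begin{definition}[Order of a regularizer]\label{def:order}
A \emph{regularizer} assigns a real score $\psi(h,x;x_1,\ldots,x_n)$ to each hypothesis, test point, and sequence of training inputs. It has \emph{order $k$ at sample size $n$} if there are real functions $\phi_{n,I}$ with
\begin{equation}\label{eq:order}
\psi(h,x;x_1,\ldots,x_n)=\sum_{I\subseteq[n],\ |I|\le k}\phi_{n,I}(h,x,x_I).
\end{equation}
It has \emph{bounded order} if one $k$ works for all $n$. A learner $A$ is \emph{induced} by $\psi$ if, whenever $S$ and $V_{\Hcal}(S)$ are nonempty, each prediction $A(S)(x)$ equals $h(x)$ for some minimizer $h$ of $\psi(\cdot,x;x_1,\ldots,x_n)$ on $V_{\Hcal}(S)$. Following \cite{asilis-regularization}, $\psi$ \emph{learns} $\Hcal$ when all its induced learners are PAC learners.
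\end{definition}

The word ``order'' is used as in the theory of perceptrons \cite{minsky1969}. All minima below are attained: our upper bound uses nonnegative integer scores, and our lower bound has finite version spaces.

\begin{remark}[Labels and examples]\label{rem:examples}
Letting $\phi_{n,I}$ read the labels $y_I$ adds nothing, because $y_i=h(x_i)$ on the version space. The negative log-likelihood of the inputs under a model attached to $h$ has order one. A graph penalty $\sum_{i,j}K(x_i,x_j)\ind\{h(x_i)\ne h(x_j)\}$ with a fixed kernel, as in manifold regularization \cite{belkin2006}, has order two. A contrastive penalty on tuples of length $k$ has order $k$.

In Hou's class \cite{hou2026}, two distinct labels identify the target, and a successful learner repeats the observed label until a second one appears. Every learner induced by $\ind\{h(x)\ne h(x_1)\}$ is correct wherever that learner is. Hence order one is strictly stronger than local regularization.
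\end{remark}

\section{A regularizer of logarithmic order}

Let $\DSdim(\Hcal)\le d$. Theorem~\ref{thm:pabbaraju} with $\varepsilon=\delta=1/200$ gives a learner $A_0$ that uses $r=O(d)$ examples and has expected risk at most $1/100$ on every realizable distribution.

\subsection{Boosting by selection}

Fix positive integers $T$ and $B$ with $rTB\le n$. Divide the first $rTB$ examples into batches of length $B$, and assign $r$ consecutive batches to each of $T$ rounds. Suppose that the first $t$ rounds have produced predictors $f_1,\ldots,f_t$, and let $m_t(z)$ be the number of them that err on the example $z$. In a batch $(z_1,\ldots,z_B)$, give position $i$ the \emph{priority}
\[
m_t(z_i)-\lfloor\log_2 i\rfloor.
\]
Round $t+1$ selects the first position of maximum priority in each of its batches. It obtains $f_{t+1}$ by running $A_0$ on the $r$ selected examples. The final predictor $f$ is the plurality vote of $f_1,\ldots,f_T$, with ties broken in a fixed way.

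Fix a realizable $D$. Given the first $t$ rounds, the examples selected in round $t+1$ are independent draws from a common realizable distribution, which we call $D_t$.

\begin{lemma}[Swapping]\label{lem:swap}
Condition on the first $t$ rounds, and let $g$ be any predictor. In a fresh batch from $D^B$, the probability that $g$ errs at some position of maximum priority is at most $3L_{D_t}(g)$.
\end{lemma}

\begin{proof}
Let $a_i$ be the probability that position $i$ has maximum priority and $g$ errs there. Let $b_i$ be the probability that $i$ is selected and $g$ errs there. Then $a_1=b_1$ and $\sum_i b_i=L_{D_t}(g)$.

For $i\ge2$, swap the examples at positions $i$ and $\lfloor i/2\rfloor$. This preserves $D^B$. The example moved to $\lfloor i/2\rfloor$ gains one unit of priority, and no other example gains any. If it had maximum priority before, it is now the unique maximizer. Thus $a_i\le b_{\lfloor i/2\rfloor}$, and $\sum_i a_i\le3\sum_i b_i$.
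\end{proof}

\begin{proposition}\label{prop:boost}
If $T\ge4\log_2B$, then $\Prb[L_D(f)>1/B]\le e^{-T/20}$.
\end{proposition}

\begin{proof}
Let $U_t$ be the expected maximum priority in a fresh batch, given $f_1,\ldots,f_t$. Then $U_0=0$. Priorities are integers that rise by zero or one in each round. So the maximum rises exactly when the new predictor errs at a maximizer. By Lemma~\ref{lem:swap},
\[
0\le U_{t+1}-U_t\le\min\{1,\,3L_{D_t}(f_{t+1})\}.
\]
Given the first $t$ rounds, this increment has mean at most $3/100$. Since $2^u\le1+u$ on $[0,1]$, we get $\E\,2^{U_T}\le1.03^T$. Markov's inequality gives
\[
\Prb[U_T>T/8]\le(1.03\cdot2^{-1/8})^T\le e^{-T/20}.
\]

Suppose that $U_T\le T/8$. If $f$ errs on $z$, then $m_T(z)\ge T/2$, so a batch containing $z$ has maximum priority at least $T/2-\log_2B\ge T/4$. The maximum priority is never negative, because of position one. Hence a fresh batch contains an error of $f$ with probability at most $1/2$. This means $(1-L_D(f))^B\ge1/2$, and so $L_D(f)\le1/B$.
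\end{proof}

\subsection{Encoding the run as a sum}

\begin{proposition}\label{prop:encode}
There is a regularizer of order $k=rT$ at sample size $n$ such that, for every realizable $D$, each induced learner $A$ almost surely satisfies $L_D(A(S))\le L_D(f)$.
\end{proposition}

\begin{proof}
Let $\iota=(i_1,\ldots,i_k)\in[B]^k$ choose one position in each batch. Given $h$, label the $k$ chosen inputs by $h$ and run the algorithm as though these examples had been selected. This determines their priorities $p_1,\ldots,p_k\in\{-B,\ldots,T\}$ and a final predictor $f_{\iota,h}$, using no other input. Call
\[
(p_1,-i_1,\ldots,p_k,-i_k)
\]
the key of $\iota$. List the finitely many possible keys in increasing lexicographic order, and let $\rho(\iota,h)$ be the position of this key in the list. The regularizer
\[
\psi(h,x;x_1,\ldots,x_n)=\sum_{\iota\in[B]^k}2^{\rho(\iota,h)}\,\ind\{h(x)\ne f_{\iota,h}(x)\}
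\]
has order $k$.

On the version space, neither $\rho(\iota,h)$ nor $f_{\iota,h}$ depends on $h$. Distinct tuples have distinct keys. The tuple actually selected has the largest key: at the first batch where another tuple departs from it, the two use the same priority function, and the selected position maximizes $(p,-i)$. Its weight therefore exceeds all other weights combined. Consequently, if some consistent hypothesis agrees with $f$ at $x$, then every minimizer does. The target is almost surely consistent, so $A(S)$ agrees with it wherever $f$ does.
\end{proof}

\section{The exchange class}

We next construct $\Hcal_d$. It is a disjoint union of finite blocks, one for each structure of the following kind.

\begin{definition}[Box system]\label{def:box}
Let $1\le n<N$, and let $G=G_1\sqcup\cdots\sqcup G_N$ be a finite set of vertices with nonempty parts. A \emph{box} consists of a \emph{pivot} $u\in G_s$ for some $s$, an \emph{index set} $I\subseteq[N]\setminus\{s\}$ of size $n$, nonempty sets $Z_i\subseteq G_i$ for $i\in I$, and a labeling $c:\bigcup_{i\in I}Z_i\to\signs$. A family of boxes is a \emph{$d$-determined box system} if it satisfies two conditions.
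\begin{enumerate}[label=\textup{(B\arabic*)}]
\item\label{B1} Distinct boxes with the same pivot and index set have disjoint products $\prod_{i\in I}Z_i$.
\item\label{B2} Given a pivot $u$ and $d$ vertices in distinct parts, all boxes with pivot $u$ that label all these vertices label them in the same way.
\end{enumerate}
\end{definition}

A $1$-determined system is $d$-determined for every $d$.

Fix a box system. A \emph{state} is a vector $y\in\signs^G$. A \emph{name} is a pair $\lambda=(v,\sigma)\in G\times\signs$, and its \emph{value} in state $y$ is $\sigma y_v$. Thus, in every state, one name over each vertex has value $+1$ and the other has value $-1$.

Define a multigraph on the states, with edge set $E$, as follows. For every box, with pivot $u$, and every pair of states $y,y'$ differing exactly at $u$, include one edge between $y$ and $y'$. We say that this edge \emph{carries} the names
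\[
(u,+1),\qquad(u,-1),\qquad\text{and}\qquad(v,c(v)y_v)\quad\text{for }v\in\textstyle\bigcup_{i\in I}Z_i.
\]
Crossing the edge reverses the values of the two pivot names. Each other carried name has value $c(v)$ at both ends. Let $E_\lambda$ be the set of edges carrying $\lambda$.

Regard sets of edges and sets of states as vectors over $\F_2$. For $w\subseteq E$, let $\partial w$ be the set of states of odd degree in $w$. Fix a state $y^0$ and put
\[
W=\bigl\{w\subseteq E:\ \partial w=\{y^0\}+\{y\}\text{ for some state }y\bigr\}.
\]
The state $y$ is unique, and we denote it by $y(w)$. This is the standard mod-two homology construction of a covering graph. See Otto \cite{otto2012} for the use of finite covers to remove unwanted overlaps.

The instances of the block are the pairs $(\lambda,F)$ with $F\subseteq E\setminus E_\lambda$. Each $w\in W$ gives a hypothesis
\begin{equation}\label{eq:hypothesis}
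h_w(\lambda,F)=
\begin{cases}
\text{the value of $\lambda$ in $y(w)$}, & F=w\setminus E_\lambda,\\
\star_w, & \text{otherwise}.
\end{cases}
\end{equation}
The label $\star_w$ is private to this hypothesis, a device taken from \cite{daniely2014}. On instances of all other blocks, $h_w$ also outputs $\star_w$.

Let $\Hcal_d$ consist of the hypotheses of all $d$-determined box systems with $G\subseteq\mathbb N$. The class and its instance and label spaces are countable. A private label identifies a hypothesis, and a sign label identifies a finite block. So every nonempty sample has a finite version space.

\subsection{A dimension bound}

\begin{lemma}\label{lem:walk}
Suppose that $h_w$ and $h_{w'}$ both output signs on a nonempty set of instances. Then every edge of $w+w'$ carries the names of all these instances, and $y(w)$ is joined to $y(w')$ by a walk in $w+w'$.
\end{lemma}

\begin{proof}
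The hypotheses lie in the same block. Equation~\eqref{eq:hypothesis} gives $w+w'\subseteq E_\lambda$ for each name $\lambda$ concerned. Moreover, $\partial(w+w')=\{y(w)\}+\{y(w')\}$. If these two states differ, they are the only states of odd degree and so lie in one component.
\end{proof}

\begin{proposition}\label{prop:ds}
$\DSdim(\Hcal_d)\le d$.
\end{proposition}

\begin{proof}
Projections of pseudo-cubes are pseudo-cubes, so suppose there is one on $d+1\ge2$ instances. None of its vectors contains a private label, since a neighbor in another coordinate would come from the same hypothesis. It therefore lies in $\signs^{d+1}$ and equals that cube. The $d+1$ names lie over distinct vertices, since the values of two names over one vertex have constant product.

Consider the edges that carry all $d+1$ names, and project each state to the values of these names. By Lemma~\ref{lem:walk}, the projected edges connect $\signs^{d+1}$. An edge that changes the $j$th value has the $j$th vertex as its pivot, and the other vertices then lie outside the part of the pivot. Every $j$ must occur, so all the parts are distinct. By \ref{B2}, the other $d$ values are the same on all edges that change the $j$th value. There are thus at most $d+1$ projected edges other than loops. They cannot connect $2^{d+1}>d+2$ vertices.
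\end{proof}

\subsection{Exchanging the target}

For $w\in W$, $v\in G$, and $\sigma\in\signs$, define the instance
\[
x_w(v,\sigma)=(\lambda,\,w\setminus E_\lambda),\qquad\text{where }\lambda=(v,\sigma\,y(w)_v).
\]
The hypothesis $h_w$ labels it $\sigma$. For a box $b$, let $w^b=w+\{e\}$, where $e$ is the edge of $b$ at the state $y(w)$. The map $w\mapsto w^b$ is an involution of $W$. If $b$ has pivot $u$ and labeling $c$, the definition of the carried names gives
\begin{equation}\label{eq:exchange}
x_{w^b}(u,-\sigma)=x_w(u,\sigma),
\qquad
x_{w^b}(v,c(v))=x_w(v,c(v))\quad\text{for }v\in\textstyle\bigcup_{i\in I}Z_i.
\end{equation}
So $h_w$ and $h_{w^b}$ agree throughout the box and give opposite labels at its pivot. The next lemma shows that no third hypothesis can stand in for either one.

\begin{lemma}[Uniqueness]\label{lem:unique}
Let $v_0,\ldots,v_n$ lie in distinct parts, and let $\sigma_0,\ldots,\sigma_n$ be signs. Then $h_w$ is the only hypothesis that labels $x_w(v_j,\sigma_j)$ by $\sigma_j$ for every $j$.
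\end{lemma}

\begin{proof}
Let $h_{w'}$ have these labels. By Lemma~\ref{lem:walk}, each edge of $w+w'$ carries all $n+1$ names. An edge carries names in only $n+1$ parts, and in the part of its pivot it carries only the pivot names. Its pivot is therefore some $v_j$. It follows that $y(w)$ and $y(w')$ agree outside $v_0,\ldots,v_n$. They agree at these vertices too, because the labels agree. Hence $\partial(w+w')=0$.

If $w\ne w'$, then $w+w'$ contains a cycle, possibly of two parallel edges. The cycle changes only the coordinates $v_0,\ldots,v_n$, and it has two distinct edges with the same pivot $v_j$. The boxes of these edges both label the other $n$ vertices, so they coincide by \ref{B1}. Carrying the other $n$ names then fixes the state at those vertices. The two edges thus have the same box and the same endpoints, a contradiction.
\end{proof}

\section{No regularizer of bounded order learns the class}

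Fix a regularizer $\psi$ for $\Hcal_d$. At each test point, fix a strict total order on $\Hcal_d$, for example an enumeration. Say that one hypothesis \emph{precedes} another if it has a smaller score, or an equal score and an earlier place in this order. Let $A_\psi$ predict with the consistent hypothesis that precedes all the others. This learner is induced by $\psi$. As in \cite{hou2026}, we bound its risk by averaging over targets.

\subsection{Risk as a comparison problem}

Fix a $d$-determined box system. A \emph{labeled transversal} is a pair $(g,\ell)$ with $g\in\prod_{i=1}^NG_i$ and $\ell\in\signs^N$. A box \emph{fits} it at $(s,I)$ if the box has pivot $g_s$ and index set $I$, and if $g_i\in Z_i$ and $c(g_i)=\ell_i$ for all $i\in I$. By \ref{B1}, at most one box fits. A \emph{comparison of order $k$} on a box is a nowhere-zero real function on $\prod_{i\in I}Z_i$ that is a sum of functions of at most $k$ coordinates.

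Call a random labeled transversal \emph{$(k,p)$-hard} if, for every $s$, every $n$-set $I\subseteq[N]\setminus\{s\}$, and every assignment of a comparison $P_b$ of order $k$ to each box $b$,
\[
\Prb\bigl[\text{some box $b$ fits $(g,\ell)$ at $(s,I)$ and }\sgn P_b(g_I)\ne\ell_s\bigr]\ge p.
\]

\begin{proposition}\label{prop:reduction}
Suppose that a $d$-determined box system with $N=2n(n+1)$ has a $(k,p)$-hard transversal. If $\psi$ has order $k$ at sample size $n$, then some realizable $D$ satisfies
\[
\E_{S\sim D^n}L_D(A_\psi(S))\ge3p/4.
\]
\end{proposition}

\begin{proof}
Draw $(g,\ell)$ and an independent uniform $w\in W$. Let $D$ be uniform on the examples
\[
\bigl(x_w(g_i,\ell_i),\,\ell_i\bigr),\qquad i\in[N].
\]
It is realized by $h_w$. The sample and the test example correspond to independent uniform indices $i_1,\ldots,i_n,s$. These are distinct with probability at least $1-\binom{n+1}{2}/N=3/4$. Fix distinct indices and put $I=\{i_1,\ldots,i_n\}$. We show that the conditional probability of error is at least $p$.

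Set $\omega=w^b$ if a box $b$ fits at $(s,I)$ and $\ell_s=-1$. Otherwise set $\omega=w$. For each $(g,\ell)$, the map $w\mapsto\omega$ is a bijection. So $\omega$ is uniform and independent of $(g,\ell)$, and we may fix it.

For every box $b$ with index set $I$, pivot $u$, and labeling $c$, define on $\prod_{i\in I}Z_i$
\[
P_b(v_I)=\psi(h_{\omega^b},x;x_1,\ldots,x_n)-\psi(h_\omega,x;x_1,\ldots,x_n)+\zeta_b,
\]
where $x=x_\omega(u,+1)$ and $x_j=x_\omega(v_{i_j},c(v_{i_j}))$. The constant $\zeta_b$ is positive if ties at $x$ favor $h_\omega$ over $h_{\omega^b}$, and negative otherwise. Choose it smaller in absolute value than every nonzero score difference on this finite product. By Equation~\eqref{eq:order}, $P_b$ is a comparison of order $k$. It is positive exactly when $h_\omega$ precedes $h_{\omega^b}$.

Suppose that $b$ fits. By Equation~\eqref{eq:exchange}, setting $v_I=g_I$ gives the actual test point and training inputs, and both $h_\omega$ and $h_{\omega^b}$ are consistent. The target is $h_\omega$ if $\ell_s=+1$ and $h_{\omega^b}$ if $\ell_s=-1$. So when $\sgn P_b(g_I)\ne\ell_s$, a consistent hypothesis precedes the target. By Lemma~\ref{lem:unique}, every consistent hypothesis other than the target errs at the test point. Hardness now bounds the conditional error below by $p$. The claimed risk bound holds on average over $D$, and hence for some $D$.
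\end{proof}

\subsection{Colorings of the inner-product matrix}

A comparison may use the identities of the vertices it reads, with weights of any size. We will remove this freedom by hiding bits as inner products of long random vectors, a familiar device from two-source extraction \cite{chor1988}.

We need Szemer\'edi's regularity lemma for colored matrices; see \cite{komlos1996}. For each finite set $C$ and each $\gamma>0$, there is $M$ with the following property. The rows and the columns of any finite matrix with entries in $C$ can each be partitioned into at most $M$ classes so that irregular cells cover at most a $\gamma$ fraction of the matrix. A cell $X\times Y$ is \emph{regular} if the density of each color changes by at most $\gamma$ on passing to any $X'\times Y'\subseteq X\times Y$ with $|X'|\ge\gamma|X|$ and $|Y'|\ge\gamma|Y|$. The usual proof gives this form. While the conclusion fails, refining by witnesses of irregularity raises the mean sum of squared color densities by at least $\gamma^5$, and that quantity lies in $[0,1]$.

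For $\sigma\in\signs$, let $\nu_\sigma$ be uniform on the pairs $(\alpha,\beta)\in\F_2^L\times\F_2^L$ with $(-1)^{\langle\alpha,\beta\rangle}=\sigma$.

\begin{lemma}[Homogeneous squares]\label{lem:square}
For every finite $C$ and $\eta\in(0,1)$ there is $L$ such that, for every $\chi:\F_2^L\times\F_2^L\to C$, some random quadruple $(\alpha_+,\alpha_-,\beta_+,\beta_-)$ has the following properties for both signs $\sigma$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item It always satisfies $\chi(\alpha_+,\beta_\sigma)=\chi(\alpha_-,\beta_{-\sigma})$.
\item The law of this common color is within total variation $\eta$ of the law of $\chi$ under $\nu_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the regularity lemma with $\gamma=\eta/(16|C|+4)$. Call a color \emph{frequent} in a cell if its density there is at least $2\gamma$.

Suppose that $c_+$ and $c_-$ are frequent in a regular cell $X\times Y$. For each $\sigma$, fewer than $\gamma|X|$ rows have fewer than $\gamma|Y|$ entries of color $c_\sigma$. Since $2\gamma<1$, we can choose $\alpha_+\in X$ so that both sets
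\[
Y_\sigma=\{\beta\in Y:\chi(\alpha_+,\beta)=c_\sigma\}
\]
have size at least $\gamma|Y|$. For each $\sigma$, fewer than $\gamma|X|$ rows have no entry of color $c_{-\sigma}$ in $Y_\sigma$. So there are $\alpha_-\in X$ and $\beta_\sigma\in Y_\sigma$ with $\chi(\alpha_-,\beta_\sigma)=c_{-\sigma}$ for both signs. This quadruple satisfies (a), with common color $c_\sigma$.

We now choose the cell and the colors at random. The matrix $((-1)^{\langle\alpha,\beta\rangle})$ has operator norm $2^{L/2}$, so its sum over a cell has absolute value at most $2^{-L/2}4^L$. There are at most $M^2$ cells, and $M$ does not depend on $L$. For $L$ large in terms of $M$ and $\gamma$, the law of the cell under $\nu_\sigma$ is therefore within $\gamma$ of its law under the uniform distribution.

Draw a cell $R$ with probability proportional to its size. For each $\sigma$, draw $c_\sigma$ from the law of $\chi$ under $\nu_\sigma(\cdot\mid R)$, or arbitrarily if $\nu_\sigma(R)=0$. The law of $(R,c_\sigma)$ is within $\gamma$ of the joint law of cell and color under $\nu_\sigma$. Entries whose color is not frequent in their cell form at most a $2\gamma|C|$ fraction of the matrix, and $\nu_\sigma$ is at most four times the uniform distribution. So, except with probability $\gamma+2(8\gamma|C|+\gamma)$, the cell is regular and both colors are frequent. In that case use the quadruple found above. Otherwise take $\alpha_+=\alpha_-$ and $\beta_+=\beta_-$, which also satisfies (a). The distance in (b) is at most $(16|C|+4)\gamma=\eta$.
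\end{proof}

\subsection{Simulating jointly owned bits}

A \emph{bit system} is a finite set $\Sigma$ in which each $q\in\Sigma$ has a nonempty set of owners $O(q)\subseteq[N]$. For $J\subseteq[N]$, a function on $\signs^\Sigma$ is \emph{$J$-visible} if it depends only on the bits with $O(q)\subseteq J$. For a family $\Jcal$ of subsets of $[N]$, a \emph{$\Jcal$-score} is a nowhere-zero function $\sum_{J\in\Jcal}P_J$ in which each $P_J$ is real and $J$-visible.

An \emph{$\eta$-simulation} of $\Sigma$ by $\Sigma'$ consists of a decoder $\pi:\signs^{\Sigma'}\to\signs^\Sigma$ and, for each $a\in\signs^\Sigma$, an encoding distribution $\mu_a$ on $\pi^{-1}(a)$. We impose two requirements. First, the $q$th coordinate of $\pi$ is $O(q)$-visible. Second, for every $\Jcal$ and every $\Jcal$-score $P$ on $\Sigma'$, there is a random $\Jcal$-score $Q$ on $\Sigma$ with
\begin{equation}\label{eq:simulation}
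\bigl|\Prb[Q(a)>0]-\mu_a(P>0)\bigr|\le\eta\qquad\text{for all }a\in\signs^\Sigma.
\end{equation}
Thus the owners of a bit can recover it together, while a score gains almost nothing from seeing the encoding.

\begin{proposition}[Simulation]\label{prop:simulation}
For every $\eta\in(0,1)$, every bit system has an $\eta$-simulation by a system in which each bit has a single owner.
\end{proposition}

\begin{proof}
We first split one bit $q$ with $|O(q)|\ge2$, at an arbitrarily small error $\eta'$. Partition $O(q)$ into nonempty sets $O_1$ and $O_2$. Write $a=(a',\sigma)$, where $\sigma$ is the $q$th bit. Let $C$ be the finite set of all sign-valued functions of $a'$, and take $L$ from Lemma~\ref{lem:square} for $C$ and $\eta'$. Replace $q$ by $L$ bits $\alpha$ with owner set $O_1$ and $L$ bits $\beta$ with owner set $O_2$, identifying signs with elements of $\F_2$. Encode by keeping $a'$ and drawing $(\alpha,\beta)\sim\nu_\sigma$. Decode by the inner product.

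Given a $\Jcal$-score $P$ on the new system, color $(\alpha,\beta)$ by the function $a'\mapsto\sgn P(a',\alpha,\beta)$. Draw the quadruple of Lemma~\ref{lem:square} and put
\[
Q(a',\sigma)=P(a',\alpha_+,\beta_\sigma)+P(a',\alpha_-,\beta_{-\sigma}).
\]
By (a), the two summands have the same nonzero sign. So $Q$ is nowhere zero, and (b) gives Equation~\eqref{eq:simulation} with error $\eta'$.

To see that $Q$ is a $\Jcal$-score, consider a term $P_J$ with $O(q)\not\subseteq J$. It ignores $\beta$ or it ignores $\alpha$. Its contribution to $Q$ is accordingly
\[
P_J(a',\alpha_+)+P_J(a',\alpha_-)
\qquad\text{or}\qquad
P_J(a',\beta_\sigma)+P_J(a',\beta_{-\sigma}).
\]
Neither depends on $\sigma$. No term acquires a new dependence on $a'$, so the contribution of each $P_J$ is $J$-visible.

Simulations compose, and their errors add. Split the bits with largest owner sets one at a time. Each split creates finitely many bits with smaller owner sets, so the largest size drops after finitely many steps. Continue until it is one, using error $2^{-j}\eta$ at the $j$th step.
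\end{proof}

When each bit has a single owner, let $G_i$ be the set of assignments to the bits owned by $i$, with these sets made disjoint. An assignment to all the bits is then a transversal $g$, and the $J$-visible functions are exactly the functions of $g_J$. For a pair $(s,I)$, we will use the family
\[
\Jcal_{s,I}=\{J\cup\{s\}:J\subseteq I,\ |J|\le k\}.
\]

\subsection{Parity forces logarithmic order}

The cancellation in the next proof is the one by which a Thue--Morse word and its complement have the same short subsequences \cite{manvel1991}. It reduces the comparison problem to the classical lower bound for parity \cite{minsky1969}.

\begin{proposition}\label{prop:parity}
For all $k\ge1$ and $1\le n<N$, some $1$-determined box system has a $(k,\frac34\cdot4^{-k})$-hard transversal.
\end{proposition}

\begin{proof}
Take one bit $a_{ij}$ with owner set $\{i,j\}$ for each unordered pair in $[N]$. Apply Proposition~\ref{prop:simulation} with $\eta=2^{-k}/4$ to obtain parts $G_1,\ldots,G_N$. For vertices $u,v$ in distinct parts, let $\pi(u,v)$ be the bit that they decode. For each pivot $u$ and index set $I$, include the single box with
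\[
Z_i=G_i,\qquad c(v)=\pi(u,v).
\]
This system is $1$-determined.

Draw independent uniform strings $\theta,t_1,\ldots,t_N\in\signs^k$, and let $\ell_i$ be the product of the entries of $t_i$. If $t_i=t_j$, put $a_{ij}=\ell_i=\ell_j$. Otherwise, consider the first position where $t_i$ and $t_j$ differ. Exactly one of them disagrees with $\theta$ there, and we let $a_{ij}$ be the label of that one. Finally, draw $g\sim\mu_a$.

Fix $(s,I)$ and comparisons $P_b$ of order $k$. Define $P(g)=P_b(g_I)$, where $b$ is the box with pivot $g_s$ and index set $I$. This is a $\Jcal_{s,I}$-score. Let $Q$ be the corresponding random score in Equation~\eqref{eq:simulation}, drawn independently of the strings.

Condition on $t_s=\theta$, an event of probability $2^{-k}$. Then $a_{si}=\ell_i$ for every $i\ne s$, so the box fits. Moreover, $\theta$ remains uniform and independent of $(t_i)_{i\ne s}$, and $\ell_s=\prod_m\theta_m$. Fix $Q$ and $(t_i)_{i\ne s}$, and regard $a$ as a function of $\theta$.

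Each term of $Q$ reads only the bits $a_{si}$ and $a_{ij}$ with $i,j$ in some set $J\subseteq I$ of size at most $k$. The bits $a_{si}$ do not depend on $\theta$. The bits $a_{ij}$ depend on $\theta$ only at positions where two of the strings $(t_i)_{i\in J}$ first differ. There are at most $k-1$ such positions, because a binary prefix tree with at most $k$ leaves has at most $k-1$ branching nodes. Every term therefore ignores some coordinate of $\theta$, and
\[
\sum_{\theta\in\signs^k}Q(a(\theta))\prod_{m=1}^k\theta_m=0.
\]
No summand is zero, so at least one is negative. Hence $\Prb[\sgn Q(a)\ne\ell_s\mid t_s=\theta]\ge2^{-k}$. Equation~\eqref{eq:simulation} now gives
\[
\Prb[\sgn P(g)\ne\ell_s\mid t_s=\theta]\ge2^{-k}-\eta=\tfrac34\cdot2^{-k}.
\]
Multiplying by $\Prb[t_s=\theta]$ finishes the proof.
\end{proof}

\subsection{Secret sharing forces linear order in the dimension}

Here each label is shared among the other inputs so that any $d$ of them recover it. Secret sharing was used against local regularizers, in a different construction, in \cite{jafar2025}.

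\begin{proposition}\label{prop:sharing}
For all $0\le k<d\le n<N$, some $d$-determined box system has a $(k,3/8)$-hard transversal.
\end{proposition}

\begin{proof}
For each $i\in[N]$, let $\Sigma_i$ have one bit $(i,R)$, with owner set $R$, for every $d$-set $R\subseteq[N]\setminus\{i\}$. Let $\Sigma_i'$ be a $1/8$-simulation of it with single owners. Let $G_j$ be the set of assignments to all bits owned by $j$ in $\Sigma_1',\ldots,\Sigma_N'$.

Fix a pivot $u\in G_s$ and an index set $I$. Consider an assignment to all bits owned by members of $I$ in the systems other than $\Sigma_s'$. Together with $u$, it decodes every bit $(i,R)$ with $i\in I$ and $R\subseteq(I\cup\{s\})\setminus\{i\}$. Such sets $R$ exist because $n\ge d$. Call the assignment \emph{coherent} if, for each $i\in I$, these decoded bits have a common value $c_i$. For each coherent assignment, include the box in which $Z_i$ consists of the vertices of $G_i$ agreeing with the assignment, and $c=c_i$ on $Z_i$.

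Different assignments give disjoint products, which is \ref{B1}. Given the pivot and $d$ labeled vertices in distinct parts, the label of each one is decoded by the pivot and the other $d-1$. This gives \ref{B2}.

Draw $\ell\in\signs^N$ uniformly. Independently for each $i$, encode in $\Sigma_i'$ the vector whose entries all equal $\ell_i$. These encodings form $g$, and at every $(s,I)$ some box $b$ fits.

Fix $(s,I)$ and comparisons of order $k$. Condition on the labels and encodings for all $i\ne s$. The fitting box now depends only on $g_s$, so $P=P_b(g_I)$ is a $\Jcal_{s,I}$-score on $\Sigma_s'$. No member of $\Jcal_{s,I}$ contains an owner set of $\Sigma_s$, because $k<d$. Every $\Jcal_{s,I}$-score on $\Sigma_s$ is therefore constant. By Equation~\eqref{eq:simulation}, the probabilities of $P>0$ given $\ell_s=+1$ and given $\ell_s=-1$ differ by at most $1/4$. Hence $\Prb[\sgn P\ne\ell_s]\ge3/8$.
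\end{proof}

\subsection{Failure of PAC learning}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), apply Propositions~\ref{prop:boost} and~\ref{prop:encode} with
\[
B=\lceil1/\varepsilon\rceil,\qquad T=\left\lceil20\log\frac{2}{\varepsilon\delta}\right\rceil.
\]
Then $T\ge4\log_2B$, $e^{-T/20}\le\delta$, and $k=rT$ has the stated size. To obtain one regularizer for all sample sizes, take $T=\lceil20\log(2n)\rceil$ and $B=\lfloor n/(rT)\rfloor$, and set $\psi=0$ when $B=0$. The order is $O(d\log n)$, and the expected risk is at most $2rT/n+1/n=O(d\log n/n)$.

For (ii), the dimension bound is Proposition~\ref{prop:ds}. Take $N=2n(n+1)$. If $k<d$, Propositions~\ref{prop:reduction} and~\ref{prop:sharing} give expected risk at least $9/32\ge1/4$. If $k\ge d$, Propositions~\ref{prop:reduction} and~\ref{prop:parity} give at least $\frac9{16}4^{-k}\ge4^{-k}/2$.

Finally, suppose that a regularizer for $\Hcal_1$ has order $k\ge1$ at all sample sizes, and put $\rho=4^{-k}/2$. A risk with mean at least $\rho$ exceeds $\rho/2$ with probability at least $\rho/2$. This happens for some realizable distribution at every sample size, so $A_\psi$ is not a PAC learner.
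\end{proof}

The obstruction also applies to rules that make no use of the hypothesis class. Write $z_i=(x_i,y_i)$. A \emph{vote of order $k$} predicts at $x$ a label $y$ maximizing $\sum_{|I|\le k}\kappa_{n,I}(x,y,z_I)$, where the $\kappa_{n,I}$ are arbitrary real functions and ties go to the first label in a fixed order. Kernel smoothing rules and plurality votes over subsamples of size $k$ have this form.

\begin{corollary}\label{cor:vote}
The lower bounds of Theorem~\ref{thm:main}\textup{(ii)} hold for every vote of order $k$. In particular, no vote of bounded order learns a class containing $\Hcal_1$.
\end{corollary}

\begin{proof}
Let $\psi$ be the negative of the vote total, evaluated at $y=h(x)$ and $z_i=(x_i,h(x_i))$. It has order $k$. Break ties at $x$ first by the label $h(x)$ and then by an enumeration. Whenever the vote returns the label of the target, so does $A_\psi$. The lower bounds were proved for every such tie-breaking order.
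\end{proof}

\section{Discussion}

Hou's lower bound exploits a ranking of hypotheses that is fixed before the sample arrives. A regularizer of positive order can reorder the hypotheses, and every training input can influence the result. Its limitation is that the influence is additive. In Proposition~\ref{prop:parity}, the strings are ranked by their agreement with $\theta$, and the test point takes the label of the top string. The relations among $k$ inputs cannot follow all $k$ levels of that ranking, and adding up such partial views does not help. The regularizer of Proposition~\ref{prop:encode} succeeds because one term is long enough to contain an entire run of boosting.

The random distribution in Proposition~\ref{prop:reduction} depends on $n$, $k$, and $d$, but not on $\psi$. So the lower bounds also hold for regularizers drawn at random independently of the data. The blocks are extremely large, owing to the repeated use of the regularity lemma.

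Two questions remain. We have bounded the required order between $\Omega(d+\log(1/\varepsilon))$ and $O(d\log(1/\varepsilon))$, and we do not determine it when both parameters vary. Also, apart from Corollary~\ref{cor:vote}, our lower bounds concern minimization over the version space of the given class. They do not cover an enlarged class, or objectives that trade training errors against the score, which are treated for local regularizers in \cite{asilis2026}.

\section{Conclusion}

Every class of DS dimension $d$ on countable spaces is learned, within a logarithmic factor of the optimal rate, by a regularizer whose terms read $O(d\log n)$ training inputs each. On one class of dimension one, terms that read $k\ge1$ inputs leave an error of at least $4^{-k}/2$, however large the sample. A general regularization principle for multiclass learning must therefore examine unboundedly many training inputs jointly, and logarithmically many suffice.

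\end{document}
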